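# A Sharp Smoothness Threshold For The Exact Order Of Iterative Solvers For Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method with an error equation of order $p\ge2$ may converge faster on a particular system. We study its exact order, defined as the supremum of all $q$ for which a bound $C\gamma^{q^r}$, $\gamma<1$, on the $r$th error holds uniformly near a simple root. For $n$ equations of class $C^s$, $s>p$, let $\theta>p$ solve $\theta+(\theta-p)(\theta+\dots+\theta^{n-1})=s$. For Newton's method and for the fourth-order and multi-point solvers of Sivakumar and Jayaraman, an exact order below $\theta$ is determined by the Taylor polynomial of the system. It lies in a finite set of algebraic integers of degree at most $n$. For Newton's method and the fourth-order solver, every real number above $\theta$ occurs, on systems that share one Taylor polynomial. The proof gives a two-sided inequality for the vanishing orders of the iterates of a polynomial map in any dimension. As a result, an order below $\theta$ can be computed exactly when the Taylor coefficients are algebraic numbers.

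## 1 Introduction

Iterative solvers for nonlinear systems are compared mainly by their order of convergence. Let $G:D\subset\mathbb R^n\to\mathbb R^n$ have a root $\alpha$ with $G'(\alpha)$ nonsingular. The standard analysis of an iteration $x^{(r+1)}=F(x^{(r)})$ assumes that $G$ has enough derivatives and derives an error equation $F(x)-\alpha=O(\|x-\alpha\|^p)$. Newton's method
$$F(x)=x-[G'(x)]^{-1}G(x) \tag{1}$$
has $p=2$. Sivakumar and Jayaraman [14] obtain $p=4$ for a Jarratt-type solver and $p=2k+4$ for its multi-point version.

The number $p$ is only a lower bound for the order on a given system. On two test problems in [14], the sixth-order solver shows computed orders $7.12$ and $6.99$. For one equation, the true order is the degree of the first nonzero Taylor term of $F-\alpha$. For systems, that term may be annihilated by later iterations, so that terms of much higher degree decide the speed. We ask which orders are possible, how many derivatives determine them, and whether they can be computed.

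Lower bounds for R-orders [10] through spectral radii of exponent matrices are classical [12], but they do not account for cancellation. The closest exact result is due to Favre and Jonsson [6]. For a dominant superattracting holomorphic germ in two variables, they prove that the vanishing orders $c_r$ of the iterates satisfy $\delta\lambda^r\le c_r\le\lambda^r$. Here $\lambda$ is a quadratic integer and $\delta>0$ depends on the germ. They also prove that typical orbits converge at this rate. The later works [7, 17] remain in dimension two. For the related global problem of degree growth, algebraicity under a spectral gap hypothesis is proved in [1, 5], and computability to any precision in [15].

We treat real iterations of finite smoothness in every dimension. Put
$$\Lambda(q)=q+(q-p)\sum_{j=1}^{n-1}q^j=q^n-(p-1)\sum_{j=1}^{n-1}q^j,\qquad q\ge p. \tag{2}$$
This function increases from $p$ to infinity. For $s>p$, define $\theta$ by $\Lambda(\theta)=s$. Let $F$ be continuous and differ by $O(\|x-\alpha\|^s)$ from a polynomial iteration with an error equation of order $p$. We show that an exact order below $\theta$ depends only on the polynomial and is an algebraic integer of degree at most $n$. The threshold is sharp: for Newton's method and the fourth-order solver on $C^s$ systems, finitely many orders occur below $\theta$ and all real orders occur above it. Order always means the locally uniform order of Definition 1.

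The idea of finding the order from an invariant valuation comes from [6]. The new steps are to build the Taylor remainder into the action on valuations, to show that $n$ iterations decide all later ones, and to transfer the conclusion to real orbits of a map that is only continuous.

Section 2 contains the algorithms and the tools. Section 3 proves the convergence theorems, and Section 4 deals with computing the order. Section 5 gives test problems which show that the threshold is sharp. Section 6 concludes.

## 2 Algorithms and Preliminaries

**Fourth-order solver.** With $y=x-\frac23[G'(x)]^{-1}G(x)$ and $\tau=[G'(x)]^{-1}G'(y)$, the solver of [14] is
$$F(x)=x-\Big(I+\tfrac14(\tau-I)+\tfrac38(\tau-I)^2\Big)[G'(y)]^{-1}G(x). \tag{3}$$
Its correction equals $(\frac98\tau^{-1}-\frac12I+\frac38\tau)[G'(x)]^{-1}G(x)$, which is the form found in [13].

**Multi-point solver.** Let $z_0$ be the point (3). Then $F(x)=z_k$, where
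$$z_j=z_{j-1}-\Big(I+\tfrac32(\tau^{-1}-I)+\tfrac{15}8(\tau^{-1}-I)^2\Big)[G'(x)]^{-1}G(z_{j-1}). \tag{4}$$

From now on $\alpha=0$, the norm is the maximum norm, and $F^r$ is the $r$th iterate.

**Definition 1.** *The exact order $\omega(F)$ is the supremum of all $q>1$ for which there are $C>0$, $\gamma\in(0,1)$ and a neighbourhood $S$ of $0$ with $\|F^r(x)\|\le C\gamma^{q^r}$ for all $x\in S$ and $r\ge0$.*

**Definition 2.** *Let $p\ge2$ be an integer and let $s>p$ be real. A map $F$ has type $(p,s)$ if it is continuous near $0$ and $F(x)=P(x)+O(\|x\|^s)$, where $P$ is a real polynomial map with no terms of degree below $p$.*

**Lemma 1.** *Let $p=2$, $4$ and $2k+4$ for (1), (3) and (4) respectively. If $G\in C^s$ with an integer $s>p$, then $F$ has type $(p,s)$. The coefficients of $P$ can be taken to be polynomials in the entries of $C_j=[G'(0)]^{-1}G^{(j)}(0)/j!$, $2\le j<s$.*

**Proof.** Replace $G$ by its Taylor polynomial of degree $s-1$. At points of size $O(\|x\|)$ this changes $G$ by $O(\|x\|^s)$ and $G'$ by $O(\|x\|^{s-1})$. Every correction is a rational function of Jacobians applied to a value of $G$, and that value is $O(\|x\|)$. By induction, every substep changes by $O(\|x\|^s)$.

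The new iteration function is rational and regular at $0$. Let $P$ be its Taylor polynomial of degree $s-1$. It has no terms of degree below $p$, by the error equations in [10] and [14, Theorems 3 and 4]. Multiplying $G$ by $[G'(0)]^{-1}$ leaves $F$ unchanged, and Neumann series then give the polynomial dependence. ■

Let $R=\mathbb R[x_1,\dots,x_n]$ and $\mathfrak m=(x_1,\dots,x_n)$. Write $\operatorname{ord}\phi$ for the vanishing order of $\phi\in R$ at $0$. Let $\mathfrak a_r$ be the ideal generated by the components of $P^r$, and let $c_r$ be their least vanishing order. Since $c_{r+j}\ge c_rc_j$, the limit
$$\lambda=\lambda(P)=\lim_{r\to\infty}c_r^{1/r}\in[p,\infty]$$
exists. A *weak Perron number* is a real algebraic integer $\ge1$ with no conjugate of larger modulus. Only finitely many have bounded size and degree, since the coefficients of their minimal polynomials are then bounded.

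A *valuation* is a map $v:R\setminus\{0\}\to[0,\infty)$, with $v(0)=\infty$, such that
$$v(\phi\psi)=v(\phi)+v(\psi),\qquad v(\phi+\psi)\ge\min\{v(\phi),v(\psi)\},\qquad v(\mathfrak m)>0.$$
The value on an ideal is the least value on its generators. A valuation vanishes outside $\mathfrak m$, and $v\ge v(\mathfrak m)\operatorname{ord}$. We use the topology of pointwise convergence.

Take finitely many proper ideals, each containing a power of $\mathfrak m$, with $\mathfrak m$ among them. By Hironaka's theorem [8] there is a projective birational map $\pi:X\to\mathbb A^n_{\mathbb R}$, an isomorphism away from $0$, with the following properties. The variety $X$ is smooth, $\pi^{-1}(0)=\bigcup E_i$ is a simple normal crossing divisor, and the given ideals become locally principal.

A *stratum* is an irreducible component $Z$ of an intersection $\bigcap_{i\in J}E_i$. It is smooth and projective, and $1\le|J|\le n$. Near a point of $Z$ take coordinates $(z,u)$ with $E_i=\{z_i=0\}$ for $i\in J$. Weights $w_i>0$ define the *monomial valuation*
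$$v(\phi)=\min\{w\cdot\beta:f_\beta\not\equiv0\},\qquad\text{where}\quad \phi\circ\pi=\sum_\beta f_\beta(u)z^\beta. \tag{5}$$

**Theorem 1** ([9, §§3–4]; see also [4, §1]). *The monomial valuations with $v(\mathfrak m)=1$ form a compact polyhedron, with one open simplex for each stratum. For any valuation $v$, take the smallest stratum containing its centre on $X$, and let $\operatorname{ret}v$ be the monomial valuation on that stratum with $w_i=v(z_i)$. The map $\operatorname{ret}$ is continuous and positively homogeneous, and it fixes monomial valuations. Moreover $\operatorname{ret}v\le v$, with equality on the given ideals.*

For $M>0$, extend a valuation $v$ to $R[h_1,\dots,h_n]$ by $\tilde v(\sum\psi_\beta h^\beta)=\min_\beta\{v(\psi_\beta)+M|\beta|\}$. This extension is multiplicative by Gauss's lemma. With $\phi_\beta=\partial^\beta\phi/\beta!$, put
$$(Tv)(\phi)=\tilde v\big(\phi(P(x)+h)\big)=\min_\beta\{v(\phi_\beta\circ P)+M|\beta|\}. \tag{6}$$
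The valuation $Tv$ describes one step of $P$ followed by an unknown error of size $\|x\|^M$.

**Lemma 2.** *Let $M>p$, fix an integer $\ell>M^{n-1}$, and choose $\pi$ for the ideals $\mathfrak b_j=\mathfrak a_j+\mathfrak m^\ell$, $0\le j<n$. There are $\mu\in[p,M]$ and a monomial valuation $v$, on a stratum with a real point, such that $v(\mathfrak m)=1$ and $\mu v\le Tv$, with equality on every $\mathfrak b_j$.*

**Proof.** Call $v$ *real* if $v(\sum\phi_i^2)=2\min v(\phi_i)$ for all finite families. Looking at lexicographically leading monomials in $h$ shows that $\tilde v$, and hence $Tv$, is then real too.

Let $\Delta$ be the subcomplex in Theorem 1 formed by the strata that have a real point. Its valuations are real, because squares of real initial terms in (5) cannot cancel. Conversely, the residue field of a real valuation is formally real, and so is the function field of its centre. By the Artin–Lang theorem [3], the centre has a real point. Thus $\operatorname{ret}$ maps real valuations with $v(\mathfrak m)=1$ into $\Delta$. In particular $\operatorname{ret}(\operatorname{ord})\in\Delta$.

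Let $S_M$ be the operator (6) with the identity in place of $P$; this is Berkovich's contraction [2]. For $v\in\Delta$ and $M\ge1$ we have $(S_Mv)(\mathfrak m)=1$ and $S_1v=\operatorname{ord}$. Also $(S_Mv)(\phi)=v(\phi)$ once $M\ge v(\phi)$. Hence $\operatorname{ret}(S_Mv)$, $1\le M\le\infty$, is a homotopy from a constant map to the identity of $\Delta$.

So $\Delta$ is a contractible compact polyhedron. By the Lefschetz theorem, the continuous map $v\mapsto\operatorname{ret}(Tv)/(Tv)(\mathfrak m)$ has a fixed point. Take $\mu=(Tv)(\mathfrak m)=\min\{v(\mathfrak a_1),M\}$ and apply Theorem 1. ■

Taking $\beta=0$ in (6), and then a $\beta$ with $|\beta|=\operatorname{ord}\phi$ and $\phi_\beta(0)\ne0$, gives
$$v(\phi\circ P)\ge\mu\,v(\phi),\qquad \operatorname{ord}\le v\le(M/\mu)\operatorname{ord}. \tag{7}$$
Consequently
$$\mu^{r+1}\le Mc_r\quad(r\ge0),\qquad \mu\le\lambda. \tag{8}$$

Let $\operatorname{in}\phi$ be the sum of the terms of least weight in (5). A change of coordinates affects these terms only through the transition functions of $Y=\bigoplus_{i\in J}\mathcal O(E_i)|_Z$, the normal bundle of $Z$. Thus $\operatorname{in}\phi$ is a regular function on the $n$-dimensional variety $Y$, of degree at most $v(\phi)/\min w_i$ on each fibre. Since $Z$ is smooth and has a real point, $Y(\mathbb C)$ is connected.

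The functions $\operatorname{in}\phi$ span an $\mathbb R$-algebra $A$, which is a domain graded by weight. By (7), composition with $P$ induces an endomorphism $\sigma$ of $A$. It sends $\operatorname{in}\phi$ to $\operatorname{in}(\phi\circ P)$ if $v(\phi\circ P)=\mu v(\phi)$, and to $0$ otherwise.

## 3 Analysis of Convergence

The threshold (2) enters through the next lemma.

**Lemma 3.** *In Lemma 2, suppose that $\Lambda(\mu)<M$. Then $\sigma$ is injective on $A'=\sigma^n(A)$, and $A'$ has a nonzero homogeneous element of positive weight. Moreover $v(\mathfrak a_r)=\mu^r$ for all $r$, and $\mu=\lambda$.*

**Proof.** We first show that the error $h$ is invisible for $n$ steps. Put $D_j=P^j(P(x)+h)-P^{j+1}(x)$, and let $e_j$ be the least value of $\tilde v$ on its components. Then $e_0=M$ and
$$D_{j+1}=P(P^{j+1}+D_j)-P(P^{j+1}).$$
Each term on the right has one factor from $D_j$ and at least $p-1$ further factors from $D_j$ or $P^{j+1}$. If $e_j\ge\mu^{j+1}$, then (7) gives $e_{j+1}\ge e_j+(p-1)\mu^{j+1}$. By induction,
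$$e_j-\mu^{j+1}\ge M-\mu-(\mu-p)\sum_{i=1}^j\mu^i\ge M-\Lambda(\mu)>0,\qquad 0\le j<n. \tag{9}$$

We have $v(\mathfrak a_0)=1$. Suppose that $v(\mathfrak a_j)=\mu^j$ for some $j<n$. Since $\mu^j<\ell$, Lemma 2 gives $(Tv)(\mathfrak b_j)=\mu^{j+1}$, whereas $(Tv)(\mathfrak m^\ell)=\mu\ell$ is larger. So some component of $P^j(P(x)+h)$ has value $\mu^{j+1}$. By (9), the same component of $P^{j+1}$ has that value. With (7), this gives $v(\mathfrak a_{j+1})=\mu^{j+1}$. Hence $v(\mathfrak a_n)=\mu^n$, so some coordinate $x_i$ satisfies $v(x_i)=1$ and $\sigma^n(\operatorname{in}x_i)\ne0$.

Consider the $n+1$ domains $A\supset\sigma A\supset\dots\supset\sigma^nA$. Their transcendence degrees lie between $1$ and $n$, because a nonzero homogeneous element of positive weight is transcendental. Two consecutive degrees are therefore equal. A surjection between domains of the same finite transcendence degree is injective. So $\sigma$ is injective on some $\sigma^jA$ with $j<n$, and hence on the invariant subalgebra $A'$.

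It follows that $\sigma^r(\operatorname{in}x_i)\ne0$ and $v(\mathfrak a_r)=\mu^r$ for every $r$. Then $c_r\le\mu^r$ by (7), and (8) gives $\mu=\lambda$. ■

**Theorem 2.** *Let $P$ be a real polynomial map in $n$ variables with no terms of degree below $p\ge2$. If $P^n=0$, then $\lambda=\infty$. Otherwise $\lambda$ is a weak Perron number of degree at most $n$, and*
$$\frac{\lambda^{r+1}}{\Lambda(\lambda)}\le c_r\le\lambda^r\qquad(r\ge0). \tag{10}$$

**Proof.** Suppose that $c_n<\infty$, and apply Lemma 2 with $M>\Lambda(c_n)$. If $\Lambda(\mu)\ge M$, then (8) and $\Lambda(\mu)\le\mu^n$ give $\mu\le c_n$, contradicting the choice of $M$. So Lemma 3 applies, and $\lambda$ is finite.

Now take any $M>\Lambda(\lambda)$. Lemma 3 applies again, because $\mu\le\lambda$. It gives $\lambda^{r+1}/M\le c_r\le\lambda^r$. Letting $M$ decrease to $\Lambda(\lambda)$ proves (10).

The arithmetic assertion follows from the value group, as in [5, 6]. By (5) and Lemma 3, $\lambda^r=w\cdot\beta_r$ with nonnegative integer vectors $\beta_r$ of size $O(\lambda^r)$. Thus $\mathbb Z[\lambda]$ lies in $\sum\mathbb Zw_i$, a finitely generated group of rank at most $n$. So $\lambda$ is an algebraic integer of degree at most $n$. Extend any embedding $\iota:\mathbb Q(\lambda)\to\mathbb C$ to a $\mathbb Q$-linear map on $\sum\mathbb Qw_i$. Then $|\iota\lambda|^r=|\iota(w)\cdot\beta_r|=O(\lambda^r)$, so $|\iota\lambda|\le\lambda$. ■

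**Theorem 3.** *Let $F$ have type $(p,s)$, and put $q=\min\{\lambda(P),\theta\}$. There is a constant $C$ such that, for $x$ near $0$,*
$$\|F^r(x)\|\le(C\|x\|)^{q^{r+1}/s}\qquad(r\ge0). \tag{11}$$
*If $\lambda=\lambda(P)<\theta$, then for every $N\ge1$ there is $x\in\mathbb R^n$ with*
$$\|x\|\le e^{-N},\qquad\|F^N(x)\|\ge\exp(-CN\lambda^N). \tag{12}$$
*Consequently $\min\{\omega(F),\theta\}=\min\{\lambda(P),\theta\}$.*

**Proof.** The last assertion follows from (11) and (12).

Let $\mathbb D$ be the closed unit polydisc in $\mathbb C^n$, and write $|\phi|_{\mathbb D}=\sup_{\mathbb D}|\phi|$. After a dilation we may assume that $P(\mathbb D)\subset\frac12\mathbb D$, and that $\|F(x)-P(x)\|\le\frac14\|x\|^s$ for real $x\in\mathbb D$. Below, $C$ and $\varepsilon$ denote positive constants independent of $r$, $N$ and $t$.

*Step 1: the upper bound.* Take $v$ and $\mu$ from Lemma 2, with $p<M\le s$. For $0<t<1$ put
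$$K_t=\{x\in\mathbb R^n:\ |\phi(x)|\le|\phi|_{\mathbb D}\,t^{v(\phi)}\text{ for all }\phi\in R\}.$$
By (7) and the Schwarz lemma, $K_t$ contains the ball of radius $t^{M/\mu}$ and lies in the ball of radius $t$.

Cauchy's inequality gives $|\phi_\beta\circ P|_{\mathbb D}\le2^{|\beta|}|\phi|_{\mathbb D}$. Lemma 2 gives $v(\phi_\beta\circ P)\ge\mu v(\phi)-M|\beta|$. Expanding $\phi$ about $P(x)$, we obtain for $x\in K_t$
$$|\phi(F(x))-\phi(P(x))|\le|\phi|_{\mathbb D}\,t^{\mu v(\phi)}\sum_{\beta\ne0}\Big(\frac{t^{s-M}}2\Big)^{|\beta|}\le2^nt^{s-M}|\phi|_{\mathbb D}\,t^{\mu v(\phi)}. \tag{13}$$
Also $|\phi(P(x))|\le|\phi|_{\mathbb D}t^{\mu v(\phi)}$. Since $F(x)\in\mathbb D$, and $v(\phi)$ is either $0$ or at least $1$, it follows for small $t$ that
$$F(K_t)\subset K_{t_+},\qquad t_+=(1+2^nt^{s-M})\,t^\mu. \tag{14}$$

Take $M=s$. Either $\Lambda(\mu)\ge s$, or $\mu=\lambda$ by Lemma 3. In both cases $\mu\ge q$. Iterating (14) from $t=\|x\|^{\mu/s}$ proves (11).

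*Step 2: rescaled orbits.* From now on $\lambda<\theta$. Choose $\Lambda(\lambda)<M<s$, so that Lemma 3 applies and $\mu=\lambda$.

Take real coordinates $\zeta=(z,u)$ at a real point of $Z$, scaled so that $\pi$ maps their closed unit polydisc into $\mathbb D$. They also serve as coordinates on $Y$. Put $x(\zeta,t)=\pi((t^{w_i}z_i)_i,u)$.

In (5) we have $|f_\beta|\le|\phi|_{\mathbb D}$. So $|\phi(x(\zeta,t))|\le C_\zeta|\phi|_{\mathbb D}t^{v(\phi)}$ for $\|\zeta\|<1$, and applying this to powers of $\phi$ removes the constant $C_\zeta$. Hence $x(\zeta,t)\in K_t$ for real $\zeta$. Also, locally uniformly in $\|\zeta\|<1$,
$$t^{-v(\phi)}\phi(x(\zeta,t))=\operatorname{in}\phi(\zeta)+O(t^\varepsilon),\qquad|\operatorname{in}\phi(\zeta)|\le|\phi|_{\mathbb D}. \tag{15}$$
Since $|\phi\circ P^r|_{\mathbb D}\le|\phi|_{\mathbb D}$, the iterates under $\sigma$ of any fixed element of $A$ are uniformly bounded on $\|\zeta\|<1$.

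The fraction field of $A'$ is finitely generated, being a subfield of $\mathbb R(Y)$. Choose generators $b_i=\operatorname{in}\phi_i\in A'$, $1\le i\le m$, such that $b_1,\dots,b_d$ is a transcendence basis and $v(\phi_1)>0$. Write $b=(b_1,\dots,b_m)$.

Let $t_0=t$ be small and $t_{r+1}=(t_r)_+$, so that $t^{\lambda^r}\le t_r\le t^{\lambda^r/2}$. For $x\in K_t$, the vectors
$$X_r=\big(t_r^{-v(\phi_i)}\phi_i(F^r(x))\big)_{1\le i\le m}$$
are bounded by (14). For each fixed real polynomial $Q$,
$$Q(b,\sigma b)=0\quad\Longrightarrow\quad Q(X_r,X_{r+1})=O(t_r^\varepsilon), \tag{16}$$
uniformly in $x$. To see this, we may assume that $Q$ is weighted homogeneous, of weight $e$ say. Then $\psi=Q((\phi_i),(\phi_i\circ P))$ has $v(\psi)>e$, so $t_r^{-e}\psi(F^r(x))=O(t_r^\varepsilon)$. By (13) and (14), $t_r^{-\lambda v(\phi_i)}\phi_i(P(F^r(x)))$ differs from the $i$th entry of $X_{r+1}$ by $O(t_r^{s-M})$. This proves (16).

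*Step 3: a lower bound in $A'$.* We claim that every nonzero $\delta\in A'$ satisfies
$$\int_{[-1/2,1/2]^n}\big|\log|\delta_r(\zeta)|\big|\,d\zeta\le C\lambda^r,\qquad\delta_r=\sigma^r\delta. \tag{17}$$

Fix a Hermitian metric on the bundle $Y(\mathbb C)$, and let $Y_a$ be the compact bundle of balls of radius $a$. The fibre degree of $\delta_r$ is $O(\lambda^r)$, so $\sup_{Y_{2a}}|\delta_r|\le e^{C\lambda^r}\sup_{Y_a}|\delta_r|$. For a nonempty open set $\mathcal U\subset Y_a$, the two-constants theorem gives $\vartheta\in(0,1)$, independent of $r$, with
$$\sup_{Y_a}|\delta_r|\le\big(\sup_{\mathcal U}|\delta_r|\big)^\vartheta\big(\sup_{Y_{2a}}|\delta_r|\big)^{1-\vartheta}.$$
Therefore
$$\sup_{\mathcal U}|\delta_r|\ge e^{-C\lambda^r}\sup_{Y_a}|\delta_r|. \tag{18}$$

Since $\sigma$ is injective on $A'$, the maps $b,\sigma b:Y(\mathbb C)\to\mathbb C^m$ satisfy the same polynomial relations. Their images thus have the same Zariski closure. By Chevalley's theorem, the image of $\sigma b$ contains a dense Zariski open part of that closure. The preimage of this part under $b$ is open and nonempty, and it is covered by the closed sets $b^{-1}((\sigma b)(Y_a))$, $a\in\mathbb N$. By Baire's theorem, $b(\mathcal U)\subset(\sigma b)(Y_a)$ for some $a$ and some nonempty relatively compact open set $\mathcal U$. Enlarge $a$ so that $Y_a$ contains $\mathcal U$ and the polydisc $\|\zeta\|\le\frac12$.

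Now $\delta_r$ is a rational function of $b$, and $\delta_{r+1}$ is the same rational function of $\sigma b$. So on a dense subset of $\mathcal U$, every value of $\delta_r$ is a value of $\delta_{r+1}$ on $Y_a$. By (18),
$$\sup_{Y_a}|\delta_{r+1}|\ge e^{-C\lambda^r}\sup_{Y_a}|\delta_r|.$$
Multiplying these inequalities and using (18) once more, we find complex points $\zeta_r$ with $\|\zeta_r\|\le\frac12$ and $|\delta_r(\zeta_r)|\ge e^{-C\lambda^r}$.

A subharmonic function $f\le0$ on the unit disc satisfies $\int_{-1/2}^{1/2}|f|\le C|f(z_0)|$ whenever $|z_0|\le\frac12$. Indeed, this holds for Green and Poisson kernels, uniformly in the pole, and the Riesz representation [11] gives the general case. Apply it to $\log|\delta_r|$, less its uniform upper bound, in one variable after another. This proves (17).

*Step 4: a slow real orbit.* We use a topological shadowing argument, in the spirit of covering relations [16].

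Choose real polynomials with $U(b)\,\sigma b_i=V_i(b)$ for $i\le m$ and $U(b)\ne0$. For $j>d$, choose a polynomial $L_j$ in the variables $\xi_1,\dots,\xi_d,\xi_j$ with $L_j(b)=0$ and $\partial_jL_j(b)\ne0$. Define $\Xi:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ by
$$\Xi_i(\xi,\xi')=U(\xi)\xi_i'-V_i(\xi)\quad(i\le d),\qquad\Xi_j(\xi,\xi')=L_j(\xi)\quad(j>d).$$

The matrix $\partial_\xi\Xi(b,\sigma b)$ is nonsingular. Indeed, its last $m-d$ rows force a kernel vector to have the form $(\partial b_i)_i$ for a derivation $\partial$ of $\mathbb R(b)$ over $\mathbb R$. The first $d$ rows then give $\partial(\sigma b_i)=0$ for $i\le d$. These elements $\sigma b_i$ form a transcendence basis, so $\partial=0$. Hence
$$\delta=b_1\,U(b)\,\det\partial_\xi\Xi(b,\sigma b)\prod_{j>d}\partial_jL_j(b)$$
is a nonzero element of $A'$.

Let a bar denote the first $d$ entries of a vector. Fix a compact box $\Omega\subset(-\frac12,\frac12)^n$ of positive volume on which $\bar b$ is a submersion. Given $N$, (17) provides $\zeta^*\in\Omega$ with
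$$\sum_{r\le N}\lambda^{-r}\big|\log|\delta_r(\zeta^*)|\big|\le CN.$$
The vectors $a_r=(\sigma^rb)(\zeta^*)$ are real and bounded, and $(a_r,a_{r+1})$ satisfies every relation satisfied by $(b,\sigma b)$. Put $\kappa_r=\exp(-B_1N\lambda^r)$, and note that $\kappa_{r+1}\le\kappa_r^2$. If the constant $B_1$ is large, then for $r\le N$
$$|(a_r)_1|,\quad|U(a_r)|,\quad|\det\partial_\xi\Xi(a_r,a_{r+1})|,\quad|\partial_jL_j(a_r)|\ \ge\ \kappa_r. \tag{19}$$

The derivatives of $\Xi$ are bounded near these points, and the inverse of $\partial_\xi\Xi(a_r,a_{r+1})$ has norm at most $C/\kappa_r$. Suppose that $\|\xi'-a_{r+1}\|$ and $\|e\|$ are at most $\kappa_{r+1}^3$. For large $B_1$, the simplified Newton iteration for $\Xi(\xi,\xi')=e$ is a contraction of the ball $\|\xi-a_r\|\le\kappa_r^3$. It yields a continuous solution $\xi=\Gamma_r(\xi',e)$ with
$$\|\Gamma_r(\xi',e)-a_r\|\le C\kappa_{r+1}^3/\kappa_r\le\kappa_r^3. \tag{20}$$

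For $\nu\in\mathbb R^d$ with $\|\nu-\bar a_0\|\le2\kappa_0^3$, take a real local section $\zeta(\nu)$ through $\zeta^*$ with $\bar b(\zeta(\nu))=\nu$. Its Lipschitz constant can be chosen independently of $\zeta^*\in\Omega$. Start the iteration at $x(\zeta(\nu),t)$, where $t=e^{-B_2N}$. The vectors $X_r$ depend continuously on $\nu$. Choose the constant $B_2\ge1$ so large that the error in (15) for the $\phi_i$ is at most $\kappa_0^3$, and the errors in (16) for the relations above are at most $\kappa_{r+1}^3$.

Put $\xi_N=a_N$. On the product of the balls $\|\nu-\bar a_0\|\le2\kappa_0^3$ and $\|\xi_r-a_r\|\le\kappa_r^3$, $0\le r<N$, consider the continuous self-map
$$\nu\mapsto\bar\xi_0+\nu-\bar X_0,\qquad\xi_r\mapsto\Gamma_r\big(\xi_{r+1},\Xi(X_r,X_{r+1})\big).$$
By Brouwer's theorem it has a fixed point. There $\bar X_0=\bar\xi_0$, and $\Xi(\xi_r,\xi_{r+1})=\Xi(X_r,X_{r+1})$ for $r<N$.

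We show by induction that $\bar X_r=\bar\xi_r$ and $\|X_r-a_r\|\le C\kappa_r^2$. For $r=0$ this follows from (15). Suppose it holds for some $r<N$. By (19), $L_j$ is strictly monotone in its $j$th variable on the ball of radius $C\kappa_r^2$ about $a_r$. Since $L_j(X_r)=L_j(\xi_r)$ for all $j>d$, we get $X_r=\xi_r$. As $U(\xi_r)\ne0$, the first $d$ equations give $\bar X_{r+1}=\bar\xi_{r+1}$.

Next, (16) for all $m$ relations $U(b)\sigma b_i=V_i(b)$, together with (20), gives
$$\|U(a_r)(X_{r+1}-a_{r+1})\|\le C\kappa_{r+1}^3/\kappa_r.$$
So $\|X_{r+1}-a_{r+1}\|\le C\kappa_{r+1}^2$. This constant does not depend on the one in the induction hypothesis, so the induction closes.

At $r=N$ we have $\bar X_N=\bar a_N$. By (19), the starting point $x$ satisfies
$$|\phi_1(F^N(x))|\ge\kappa_N\,t_N^{v(\phi_1)}\ge\exp(-CN\lambda^N).$$
Since $\phi_1(0)=0$ and $\|x\|\le t\le e^{-N}$, this proves (12). ■

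## 4 Computation of the Order

The constant in (10) depends on $P$ only through $n$, $p$ and $\lambda$. This is what allows finitely many iterations to bound the order from above.

**Theorem 4.** *(a) For $P$ as in Theorem 2 and $r\ge n$,*
$$c_r^{1/r}\le\lambda(P)\le c_r^{1/(r-n+1)}. \tag{21}$$
*If the coefficients of $P$ are algebraic numbers, a terminating algorithm finds $\lambda(P)$ exactly.*

*(b) Fix $n$, one of the methods (1), (3), (4), and a real number $q>p$. Let $s=\lceil\Lambda(q)\rceil$. There is a finite set of polynomial equations in the entries of $C_2,\dots,C_{s-1}$ such that, for every $G\in C^s$ with a simple root at $0$, the equations hold if and only if $\omega(F)\ge q$.*

**Proof.** (a) Inequality (21) follows from Theorem 2 and $\Lambda(\lambda)\le\lambda^n$. Compute $P^n$. If it is zero, then $\lambda=\infty$. Otherwise $\lambda\le c_n$. List the finitely many weak Perron numbers of degree at most $n$ up to $c_n$, and increase $r$ until only one of them lies in the interval (21). This happens because the intervals shrink to $\lambda$.

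(b) Here $\theta\ge q$. By Lemma 1 and Theorem 3, $\omega(F)\ge q$ is equivalent to $\lambda(P)\ge q$. By (21), this is equivalent to $c_r\ge q^{r-n+1}$ for all $r\ge n$. Each of these conditions says that certain coefficients of $P^r$ vanish. By Hilbert's basis theorem, finitely many of the resulting equations imply the rest. ■

Step 1 of Theorem 3 does not use continuity, so it also covers rounding errors. In variable precision arithmetic, an absolute error $O(\|x^{(r)}-\alpha\|^s)$ at step $r$ preserves order at least $\min\{\lambda,\theta\}$.

## 5 Test Problems

The following examples are solved exactly. For weights $w_i\ge1$, write $D_t=\operatorname{diag}(t^{w_i})$.

**Lemma 4.** *Consider method (1) with $p=2$, or method (3) with $p=4$. Let $G(x)=x+g(x)$, where each $g_i$ is a monic monomial or a real power of $|x_1|$, of degree $d_i\ge p$. If $g(D_tx)=D_{t^q}g(x)$ for some $q>1$ and all $t>0$, then $\omega(F)=q$.*

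**Proof.** Both methods commute with linear changes of variables. We have $D_t^{-1}G(D_t\xi)=\xi+\mathcal Eg(\xi)$, where $\mathcal E=D_{t^{q-1}}$ has norm at most $t^{q-1}$. For bounded $\xi$ and small $t$, every matrix occurring in the method has the form $I+\mathcal EH$ with $H$ bounded. Its inverse is $I-\mathcal E(H+O(t^{q-1}))$. Since $g'$ is Lipschitz, one step of (1) or (3) gives, respectively,
$$\mathcal E\big(g'(\xi)\xi-g(\xi)+O(t^{q-1})\big),\qquad\mathcal E\big(\tfrac14g'(\xi)\xi+\tfrac34g'(\xi/3)\xi-g(\xi)+O(t^{q-1})\big).$$
By Euler's identity, if $|x_i|\le t^{w_i}$ for all $i$, then
$$F_i(x)=\chi_i\,g_i(x)+O(t^{qw_i+q-1}). \tag{22}$$
Here $\chi_i=d_i-1$ for (1), and $\chi_i=\frac{d_i}4(1+3^{2-d_i})-1$ for (3). Both are positive. Thus $|F_i(x)|\le(Ct^q)^{w_i}$, which gives $\omega(F)\ge q$.

Fix $\varepsilon>0$ with $\varepsilon q\max w_i<q-1$. Suppose that $u^{w_i}\le x_i\le t^{w_i}$ for all $i$, where $t^{1+\varepsilon}\le u\le t$ and $t$ is small. Then $g_i(x)\ge u^{qw_i}$ dominates the remainder in (22), so
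$$(u^q/C)^{w_i}\le F_i(x)\le(Ct^q)^{w_i}.$$
Start with $u_0=t_0$ small, and put $u_{r+1}=u_r^q/C$ and $t_{r+1}=Ct_r^q$. Both $\log u_r$ and $\log t_r$ equal $q^r(\log t_0+O(1))$, so the condition $t_r^{1+\varepsilon}\le u_r$ persists. This orbit satisfies $\|x^{(r)}\|\ge e^{-Cq^r}$, and hence $\omega(F)\le q$. ■

**Test Problem 1.** For real $q>p$, let
$$G_i(x)=x_i+x_1^{p-1}x_{i+1}\quad(i<n),\qquad G_n(x)=x_n+|x_1|^{\Lambda(q)}. \tag{23}$$
Put $w_1=1$ and $w_{i+1}=qw_i-(p-1)$. These weights increase, and $qw_n=\Lambda(q)$. By Lemma 4, the exact order is $q$. This family completes the main result.

**Theorem 5.** *Fix $n$, one of the methods (1), (3), (4), and an integer $s>p$. Consider all $C^s$ systems of $n$ equations with a simple root at $0$.*

*(a) An exact order below $\theta$ is determined by $C_2,\dots,C_{s-1}$ and is a weak Perron number of degree at most $n$. In particular, only finitely many orders below $\theta$ occur.*

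*(b) For methods (1) and (3), every real $q>\theta$ occurs as an exact order. The systems can all be chosen with the same derivatives at the root up to order $s$.*

**Proof.** Part (a) follows from Lemma 1 and Theorems 2 and 3. If $q>\theta$, then $\Lambda(q)>s$. So (23) is of class $C^s$, and its Taylor polynomial of degree $s$ does not depend on $q$. This proves (b). ■

For one equation $\theta=s$, but the threshold falls quickly with the dimension. For solver (3) and two equations, $\theta=(3+\sqrt{9+4s})/2$, which equals $5$ at $s=10$. For fifteen equations, the size of the largest test problems in [14], $\theta$ reaches $5$ only at $s=7\,629\,394\,535$.

**Test Problem 2.** For an integer $q>p$, let
$$P(x)=(x_1^{p-1}x_2,\ \dots,\ x_1^{p-1}x_n,\ x_n^q).$$
Its exponent matrix has the eigenvalue $q$, with the right eigenvector $w$ above and the left eigenvector $(0,\dots,0,1)$. The other eigenvalues belong to a nonnegative block with row sums at most $p$. So the vector of vanishing orders of $P^r$, divided by $q^r$, tends to $w/w_n$. Hence $\lambda=q$ and $c_r/q^r\to q/\Lambda(q)$. The constant in (10) is therefore best possible for every integer $\lambda>p$.

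## 6 Conclusion

For Newton's method and the fourth-order solver on $C^s$ systems, the possible exact orders change from a finite set to a continuum at the root $\theta$ of $\Lambda(\theta)=s$. Below $\theta$, the order of any iteration of type $(p,s)$ is a weak Perron number of degree at most $n$, fixed by its Taylor polynomial. Letting $s\to\infty$ shows that every finite exact order of the three methods on a $C^\infty$ system is such a number.

Three points are not settled here. We do not determine which of the finitely many candidates below $\theta$ occur. We do not prove that the threshold is sharp for the multi-point solver (4) with $k\ge1$. Finally, the starting point in (12) depends on $N$, so we determine the locally uniform order and do not claim that a single orbit always attains it.

## References

[1] M. Abboud and J. Xie, Dynamical degrees of twisted rational maps, arXiv:2608.09275, 2026.

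[2] V. G. Berkovich, Spectral Theory and Analytic Geometry over Non-Archimedean Fields, Amer. Math. Soc., Providence, 1990.

[3] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] S. Boucksom, C. Favre and M. Jonsson, Valuations and plurisubharmonic singularities, Publ. Res. Inst. Math. Sci., 44(2008), 449–494.

[5] N.-B. Dang and C. Favre, Spectral interpretations of dynamical degrees and applications, Ann. of Math., 194(2021), 299–359.

[6] C. Favre and M. Jonsson, Eigenvaluations, Ann. Sci. École Norm. Sup., 40(2007), 309–349.

[7] W. Gignac and M. Ruggiero, Growth of attraction rates for iterates of a superattracting germ in dimension two, Indiana Univ. Math. J., 63(2014), 1195–1234.

[8] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, Ann. of Math., 79(1964), 109–326.

[9] M. Jonsson and M. Mustaţă, Valuations and asymptotic invariants for sequences of ideals, Ann. Inst. Fourier, 62(2012), 2145–2209.

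[10] J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[11] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[12] J. W. Schmidt, On the R-order of coupled sequences, Computing, 26(1981), 333–342.

[13] J. R. Sharma, R. K. Guha and R. Sharma, An efficient fourth order weighted-Newton method for systems of nonlinear equations, Numer. Algor., 62(2013), 307–323.

[14] P. Sivakumar and J. Jayaraman, New fourth-order iterative solver and its multi-point solver for nonlinear systems, Appl. Math. E-Notes, 22(2022), 543–560.

[15] J. Xie, Algebraic dynamics and recursive inequalities, arXiv:2402.12678, 2024.

[16] P. Zgliczyński and M. Gidea, Covering relations for multidimensional dynamical systems, J. Differential Equations, 202(2004), 32–58.

[17] Attraction rates of local endomorphisms of two-dimensional regular local rings, preprint, arXiv:2612.16557, 2026.
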